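\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ETG}{E_{\mathrm{TG}}}
\DeclareMathOperator{\tr}{tr}

\title{Stencil-Independent Two-Grid Convergence of\\ Coarse/Fine Splitting-Based Unsmoothed Aggregation\\ for Symmetric Diagonally Dominant M-Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study unsmoothed aggregation algebraic multigrid with point smoothers for symmetric positive definite M-matrices with nonnegative row sums.
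For every coarse/fine splitting with $m$ coarse points and every integer $t\geq0$, we prove that some aggregation with at most $m+t$ aggregates has approximation constant at most $\kappa\,(2+m/(t+1))$, where $\kappa$ is the constant of ideal interpolation for that splitting.
Neither coefficient in this bound can be lowered.
We also prove that every such matrix of order $n$ has an aggregation with at most $(1/2+\eps)n$ aggregates and approximation constant at most $2+1/\eps$.
A polynomial-time exchange algorithm attains both bounds up to a factor $1+1/n$.
For $(1/2+\eps)n$ aggregates, the best constant valid on the whole class is shown to be $(1+o(1))/(4\eps)$ as $\eps\to0$.
In these statements some points may remain unaggregated; they can be collected in one additional aggregate.
The result is uniform two-grid convergence with guaranteed coarsening, independent of the number of nonzeros per row and of the diagonal dominance ratio.
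Both quantities enter the recent bound of Fan, Hu, Huang, and Xu, and we show that they cannot be removed for the aggregation rule of those authors.
\end{abstract}

\section{Introduction}\label{sec:intro}
Discretized diffusion problems and many computations on networks lead to linear systems
\begin{equation}
    Ax=b,
\end{equation}
in which $A\in\R^{n\times n}$ is a symmetric positive definite M-matrix with nonnegative row sums.
We denote this class of matrices by $\cM$.
Algebraic multigrid (AMG)~\cite{RS} is a standard solver and preconditioner for such systems.
It needs a coarse space that is small and that approximates well the errors left by the smoother.

Classical AMG (C-AMG) obtains this space from a coarse/fine (C/F) splitting and interpolates each F-point from several C-points.
The quality of a splitting is measured by the constant $\kappa$ of its ideal interpolation, the quantity that underlies compatible relaxation~\cite{Brandt,FV}.
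Ideal interpolation is in general dense.
Unsmoothed aggregation AMG (UA-AMG) is at the opposite extreme.
Its interpolation has at most one nonzero entry per row, and its coarse matrix has no more nonzeros than $A$.
Its two-grid convergence factor is at most $\sqrt{1-\alpha/\beta}$, where $\alpha$ is a smoothing constant and $\beta$ is the approximation constant of the aggregation.

Bounds on $\beta$ are usually obtained one aggregate at a time~\cite{NN11}.
Napov and Notay~\cite{NN12} enforce a prescribed two-grid bound for all $A\in\cM$, but cannot guarantee the mean aggregate size.
Their rooted aggregation for graph Laplacians~\cite{NN16} produces large aggregates, and its convergence is assessed experimentally.
Koutis and Miller~\cite{KM} obtain clusters of high conductance together with a constant reduction factor for planar graphs and graphs of bounded degree.
Test vectors have been used to guide aggregation heuristically~\cite{LB}, and the quality of matching-based aggregates has been evaluated a posteriori and related to compatible relaxation~\cite{DDF}.
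Closest to the present work, Fan, Hu, Huang, and Xu~\cite{FHHX} take the C-points of a splitting as aggregate roots and attach F-points along strong connections.
For this algorithm, called CF-UA, they prove
\begin{equation}\label{eq:old}
    \beta\leq\frac{\eta\,(s-2+\theta)}{\theta},
\end{equation}
where $s$ is the largest number of nonzeros in a row, $\eta$ bounds the ratios $a_{ii}/\sum_{j\neq i}|a_{ij}|$, and $\theta$ is the strength threshold.
This gives uniform convergence when $s$ and $\eta$ are bounded.
It does not give a uniform bound for dense matrices, and it does not control the number $n_c$ of aggregates.

We keep the idea of using C-points as roots, but assign the F-points by a global criterion and allow some of them to become additional roots.
For every $A\in\cM$, every splitting with $m$ C-points, and every integer $t\geq0$, this yields an aggregation with
\begin{equation}\label{eq:new1}
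    n_c\leq m+t,\qquad \beta\leq\kappa\Bigl(2+\frac{m}{t+1}\Bigr)
\end{equation}
(Theorem~\ref{thm:main}).
Thus piecewise constant interpolation with fewer than $2m$ coarse variables comes within a factor $3$ of $\kappa$, however aggressive the splitting is.
When no splitting is prescribed, we obtain for every $A\in\cM$ and $0<\eps<1/2$ an aggregation with
\begin{equation}\label{eq:new2}
    n_c\leq\Bigl(\frac12+\eps\Bigr)n,\qquad
    \beta\leq\min\Bigl\{2+\frac1\eps,\ \frac1{4\eps}+\frac{14}{\sqrt\eps}\Bigr\}
\end{equation}
(Theorems~\ref{thm:universal} and~\ref{thm:leading}).
As in~\cite{NN12}, points may be left out of the aggregates; a partition of all points costs one more aggregate.
Both coefficients in~\eqref{eq:new1} are optimal, and so are the threshold $1/2$ and the leading term $1/(4\eps)$ in~\eqref{eq:new2}.
To our knowledge, earlier analyses of UA-AMG do not bound $\beta$ and $n_c/n$ simultaneously on all of $\cM$.
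Our results concern the two-grid method.
The main construction takes polynomial time and is much more expensive than CF-UA; a nearly linear-time variant gives~\eqref{eq:new2} with $\beta=O(1/\eps)$.

Section~\ref{sec:basics} fixes the notation for C-AMG and UA-AMG.
Section~\ref{sec:alg} describes the aggregation algorithm, and Section~\ref{sec:conv} proves the convergence bounds.
Section~\ref{sec:sharp} gives the matching lower bounds, and Section~\ref{sec:concl} concludes.

\section{Algebraic multigrid basics}\label{sec:basics}
\subsection{Classical AMG}
Let $A\in\cM$, $\Omega=\{1,\ldots,n\}$, $d_i=a_{ii}$, and $D=\operatorname{diag}(A)$.
We add a ground vertex $0$ and put $\bar\Omega=\Omega\cup\{0\}$.
Set $w_{ij}=-a_{ij}$ for distinct $i,j\in\Omega$, set $w_{ii}=0$, and let $w_{i0}=w_{0i}$ be the $i$th row sum.
These nonnegative weights define a graph on $\bar\Omega$.
Every $x\in\R^n$ is extended by $x_0=0$, the unit vectors are $e_1,\ldots,e_n$, and $e_0=0$.
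Then
\begin{equation}\label{eq:energy}
    d_i=\sum_{j\in\bar\Omega}w_{ij},\qquad
    \|x\|_A^2=\sum_{\{i,j\}\subset\bar\Omega}w_{ij}(x_i-x_j)^2 .
\end{equation}
Conversely, every connected weighted graph on $\bar\Omega$ defines a matrix in $\cM$.
We write $\preceq$ for the positive semidefinite order.

A C/F splitting is a partition $\Omega=C\cup F$ into nonempty sets, and $m=|C|$.
The ideal interpolation $P_*\in\R^{n\times m}$ is defined by $(P_*v)_C=v$ and $(P_*v)_F=-A_{FF}^{-1}A_{FC}v$, and $S=P_*^TAP_*$ is the Schur complement.
Since $(AP_*v)_F=0$, every $x$ decomposes as
\begin{equation}\label{eq:split}
    x=y+P_*x_C,\qquad y_C=0,\qquad \|x\|_A^2=\|y\|_A^2+\|x_C\|_S^2 .
\end{equation}
The constant of the splitting is
\begin{equation}\label{eq:kappa}
    \kappa=\max\bigl\{\|y\|_D^2/\|y\|_A^2:\ y\neq0,\ y_C=0\bigr\}\geq1 .
\end{equation}
It is the smallest constant with which any interpolation $P$ can satisfy $\|x-Px_C\|_D^2\leq\kappa\|x\|_A^2$ for all $x$~\cite{FV}.
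Indeed, vectors with $x_C=0$ exclude a smaller constant, and $P_*$ attains $\kappa$ by~\eqref{eq:split}.

\subsection{Unsmoothed aggregation AMG}
An aggregation is a family $\cG=\{G_1,\ldots,G_{n_c}\}$ of disjoint nonempty subsets of $\Omega$.
Its interpolation has $P_{ij}=1$ if $i\in G_j$ and $P_{ij}=0$ otherwise.
The points in no aggregate form a set $G_0$ and give zero rows of $P$.
The approximation constant is
\begin{equation}
    \beta(\cG)=\max_{x\neq0}\ \min_{v}\frac{\|x-Pv\|_D^2}{\|x\|_A^2}.
\end{equation}
Making a nonempty $G_0$ an aggregate enlarges the range of $P$ and cannot increase $\beta$.
All our upper bounds therefore hold for partitions of $\Omega$, as used in~\cite{FHHX}, with one more aggregate.

A \emph{rooted} aggregation is given by a set of roots $\Omega_R\subset\Omega$ and a map $r:\Omega\setminus\Omega_R\to\Omega_R\cup\{0\}$.
Each root $j$ forms an aggregate with $r^{-1}(j)$, and $G_0=r^{-1}(0)$.
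Taking the root values as coarse vector gives
\begin{equation}\label{eq:rooted}
    \min_v\|x-Pv\|_D^2\leq\sum_{i\in\Omega\setminus\Omega_R}d_i(x_i-x_{r(i)})^2 .
\end{equation}

\section{C/F splitting-based aggregation by exchange}\label{sec:alg}
The right-hand side of~\eqref{eq:rooted} is a sum of rank-one quadratic forms, one for each nonroot point.
CF-UA compares each form with the energy of a single edge, which is the source of the factor $s$ in~\eqref{eq:old}.
We instead keep the whole sum below a fixed multiple of the energy and measure the remaining room by a determinant.
The use of a spectral barrier follows Batson, Spielman, and Srivastava~\cite{BSS}.
Improving a determinant by single exchanges is Fedorov's method in experimental design~\cite{Fedorov}, whose local optima are analyzed in~\cite{MSTX,LZ}.
Here the rank-one terms are subtracted, and a point may withdraw at a fixed price.

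\subsection{Aggregation procedure}
Each F-point $i$ is given a set $N_i\subset C\cup\{0\}$ of admissible roots.
These sets and a number $k>0$ are required to satisfy one of two conditions:
\begin{itemize}
    \item[(a)] $N_i=C\cup\{0\}$ for all $i\in F$, and $k\geq\kappa$;
    \item[(b)] $d_i\leq k\sum_{j\in N_i}w_{ij}$ for all $i\in F$.
\end{itemize}
Condition (b) allows us to restrict the roots to neighbors, or to strong neighbors.
The procedure is summarized in Algorithm~\ref{alg}.

\begin{algorithm}[htbp]
\caption{C/F splitting-based aggregation by exchange.}\label{alg}
\begin{algorithmic}[1]
    \Require $A\in\cM$, a splitting, $k$ and $N_i$ satisfying (a) or (b), an integer $t\geq0$, and $\xi>0$.
    \Statex \textbf{Stage 1: Candidates and parameters}
    \State Form the data~\eqref{eq:cand} and the parameters~\eqref{eq:param}. Set $U\gets F$.
    \Statex \textbf{Stage 2: Exchange}
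    \While{$p_i>p_i^*+\zeta$ for some $i\in F$}
        \State Give $i$ an option whose price is $p_i^*$.
    \EndWhile
    \Statex \textbf{Stage 3: Formation of aggregates}
    \State Take $C\cup U$ as roots and attach every other point to the root it has selected.
\end{algorithmic}
\end{algorithm}

\subsubsection{Stage 1: Candidates and parameters}
Stage 2 acts on a positive definite matrix $H\in\R^{m\times m}$ and finite nonempty sets $\cV_i\subset\R^m$ indexed by a finite set $\cI$.
Let $h_i^T$ be the $i$th row of $P_*$, and let $h_0=0$.
Algorithm~\ref{alg} uses
\begin{equation}\label{eq:cand}
    H=S,\qquad \cI=F,\qquad \cV_i=\bigl\{\sqrt{d_i}\,(h_i-h_j):\ j\in N_i\bigr\}.
\end{equation}
Stage 2 also needs a barrier $\lambda>0$, a price $\rho>0$, and a tolerance $\zeta\geq0$ with $\rho+\zeta<1$.
With $\tau=(t+1)/(1+\xi)$ and $a=\tau/(m+\tau)$, we take
\begin{equation}\label{eq:param}
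    \lambda=\frac ka=k\Bigl(1+\frac{(1+\xi)m}{t+1}\Bigr),\qquad
    \zeta=\frac{\xi am}{2(|\cI|+t+1)},\qquad \rho=1-a-\zeta .
\end{equation}
Since $(t+1)(1-a)=(1+\xi)am$, these values satisfy
\begin{equation}\label{eq:slack}
    \rho\,(t+1)-am-\zeta|\cI|=\xi am/2>0 ,
\end{equation}
and in particular $\rho>0$.

\subsubsection{Stage 2: Exchange}
A \emph{state} consists of a set $U\subset\cI$ of withdrawn indices and a vector $v_i\in\cV_i$ for each $i\notin U$, such that
\[
    M=\lambda H-B,\qquad B=\sum_{i\in\cI\setminus U}v_iv_i^T,
\]
is positive definite.
The initial state is $U=\cI$.
Put $M_i=M$ for $i\in U$ and $M_i=M+v_iv_i^T$ for $i\notin U$.
The options of index $i$ are to withdraw, at price $\rho$, or to select some $v\in\cV_i$, at price $v^TM_i^{-1}v$.
Let $p_i$ be the price of its current option, and let
\[
    p_i^*=\min\Bigl\{\rho,\ \min_{v\in\cV_i}v^TM_i^{-1}v\Bigr\}.
\]
As long as $p_i>p_i^*+\zeta$ for some $i$, one such index exchanges its option for a cheapest one.

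\subsubsection{Stage 3: Formation of aggregates}
The roots are $\Omega_R=C\cup U$.
For $i\in F\setminus U$, we choose $r(i)\in N_i$ such that $v_i=\sqrt{d_i}\,(h_i-h_{r(i)})$.

\subsection{Algorithmic properties}
The next two lemmas hold for arbitrary data $H$, $\cV_i$ and arbitrary parameters $\lambda,\rho>0$, $\zeta\geq0$ with $\rho+\zeta<1$.

\begin{lemma}\label{lem:term}
Every exchange produces a state, and Stage 2 terminates.
If $\zeta>0$, it makes at most $|\cI|\ln(1/(1-\rho))/\ln(1+\zeta)$ exchanges.
\end{lemma}
\begin{proof}
An exchange at $i$ does not change $M_i$.
The matrix $M_i-vv^T$ is positive definite if and only if $v^TM_i^{-1}v<1$.
Hence $0\leq p_i<1$ in every state, and an exchange produces a state because $p_i^*\leq\rho<1$.
By the matrix determinant lemma,
\[
    \Psi:=(1-\rho)^{|U|}\det M=(1-\rho)^{|U\setminus\{i\}|}\,(1-p_i)\det M_i .
\]
An exchange therefore multiplies $\Psi$ by $(1-p_i^*)/(1-p_i)>1+\zeta$.
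There are finitely many states, so the process stops.
The count follows because $\Psi$ starts at $(1-\rho)^{|\cI|}\det(\lambda H)$ and never exceeds $\det(\lambda H)$.
\end{proof}

Suppose that $m,t,|\cI|\leq n$ and that~\eqref{eq:param} is used with $\xi=1/n$.
Then $\tau\geq1/2$, so $am\geq1/3$, $1/\zeta=O(n^2)$, and $1/(1-\rho)\leq1/a\leq2n+1$.
Hence there are $O(n^3\log n)$ exchanges, and the algorithm uses polynomially many arithmetic operations.
This is what we mean by polynomial time.

\begin{lemma}\label{lem:final}
In the final state, let $Y=M^{-1}$ and $q_i=\min_{v\in\cV_i}v^TYv$.
Then $q_i+\zeta\geq\rho$ for $i\in U$, and
\begin{equation}\label{eq:final}
    \rho|U|+(1-\rho-\zeta)\tr(YB)\leq\sum_{i\in\cI}q_i+\zeta|\cI|,
    \qquad \tr(YB)=\lambda\tr(YH)-m .
\end{equation}
\end{lemma}
\begin{proof}
Since $M_i\succeq M$, we have $p_i^*\leq q_i$.
Thus $p_i\leq q_i+\zeta$ and $p_i\leq\rho+\zeta$ for all $i$.
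For $i\in U$ we have $p_i=\rho$, which gives the first claim.
For $i\notin U$, the Sherman--Morrison formula gives $v_i^TYv_i=p_i/(1-p_i)$, and so
\[
    (1-\rho-\zeta)\,v_i^TYv_i\leq(1-p_i)\,v_i^TYv_i=p_i\leq q_i+\zeta .
\]
Summing over all indices gives the inequality in~\eqref{eq:final}.
The identity is $\tr(YM)=m$.
\end{proof}

\section{Two-grid convergence}\label{sec:conv}
Let $T=I-P(P^TAP)^{-1}P^TA$ be the coarse-grid correction, with $T=I$ if $n_c=0$.
Let $K$ be the error propagation matrix of the smoother, and let $\ETG=KT$.
We assume the usual smoothing property
\begin{equation}\label{eq:smooth}
    \|Ke\|_A^2\leq\|e\|_A^2-\alpha\|Ae\|_{D^{-1}}^2\qquad\text{for all }e,
\end{equation}
with $\alpha>0$; testing with a unit vector shows that $\alpha\leq1$.
For all $A\in\cM$, it holds with $\alpha=1/4$ for Gauss--Seidel~\cite{RS}.
Since $A\preceq2D$, it also holds with $\alpha=2\omega(1-\omega)$ for the $\omega$-Jacobi smoother $K=I-\omega D^{-1}A$, $0<\omega<1$.
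We first recall the standard link between $\beta$ and convergence~\cite{RS,MO}, with its short proof.

\begin{lemma}\label{lem:tg}
If $\bar\beta\geq\max\{1,\beta(\cG)\}$, then $\|\ETG\|_A^2\leq1-\alpha/\bar\beta$.
For $\omega$-Jacobi smoothing and $n_c<n$, we also have $\|\ETG\|_A^2\geq1-2\omega/\beta(\cG)$.
\end{lemma}
\begin{proof}
Let $z=Te$, so that $P^TAz=0$ and $\|z\|_A\leq\|e\|_A$.
For the $v$ that minimizes $\|z-Pv\|_D$,
\[
    \|z\|_A^2=(z-Pv)^TAz\leq\bar\beta^{1/2}\|z\|_A\|Az\|_{D^{-1}} .
\]
Inserting this in~\eqref{eq:smooth} gives the upper bound.
For the lower bound, let $x$ attain $\beta=\beta(\cG)>0$, let $g=x-Pv$ be its $D$-orthogonal residual, and put $z=A^{-1}Dg$.
Then $Tz=z$ and $\|Az\|_{D^{-1}}=\|g\|_D$.
Moreover $\|g\|_D^2=x^TAz\leq\beta^{-1/2}\|g\|_D\|z\|_A$.
Hence $\|Kz\|_A^2\geq\|z\|_A^2-2\omega\|Az\|_{D^{-1}}^2\geq(1-2\omega/\beta)\|z\|_A^2$.
\end{proof}

\subsection{Approximation property}
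The first lemma bounds the number of withdrawn indices under a trace condition.

\begin{lemma}\label{lem:select}
Suppose that the data of Stage 2 satisfy
\begin{equation}\label{eq:trace}
    \sum_{i\in\cI}\min_{v\in\cV_i}v^TYv\leq k\tr(YH)\qquad\text{for all }Y\succeq0 .
\end{equation}
Then, with the parameters~\eqref{eq:param}, the final state has $|U|\leq t$ and $B\preceq\lambda H$.
\end{lemma}
\begin{proof}
Every state satisfies $B\preceq\lambda H$.
Since $1-\rho-\zeta=a$, Lemma~\ref{lem:final} and~\eqref{eq:trace} give
\[
    \rho|U|+a\lambda\tr(YH)-am\leq k\tr(YH)+\zeta|\cI| .
\]
The traces cancel because $a\lambda=k$.
By~\eqref{eq:slack}, $\rho|U|\leq am+\zeta|\cI|<\rho(t+1)$.
\end{proof}

As $\xi\to0$, the barrier tends to $k(1+m/(t+1))$.
An existence statement with the larger constant $k(1+\sqrt{m/(t+1)})^2$ can be deduced, by minimax duality, from the theorem of Marcus, Spielman, and Srivastava~\cite{MSS}; see~\cite{EJ} for recent algorithmic work on the Kadison--Singer problem.
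We do not use these results.

The second lemma verifies the trace condition. It is here that the sign pattern of $A$ enters.

\begin{lemma}\label{lem:dist}
Under condition \textup{(a)} or \textup{(b)}, we have $\kappa\leq k$, and the data~\eqref{eq:cand} satisfy~\eqref{eq:trace}.
\end{lemma}
\begin{proof}
Given $Y\succeq0$, put $X_i=Y^{1/2}h_i$ for $i\in\bar\Omega$.
Applying~\eqref{eq:energy} to each column of $P_*Y^{1/2}$ gives
\begin{equation}\label{eq:embed}
    \sum_{\{i,j\}\subset\bar\Omega}w_{ij}\|X_i-X_j\|_2^2=\tr(YS).
\end{equation}
The left-hand side of~\eqref{eq:trace} equals $\sum_{i\in F}d_i\min_{j\in N_i}\|X_i-X_j\|_2^2$.

Under (a), define $f_i=\min_{j\in C\cup\{0\}}\|X_i-X_j\|_2$ for $i\in\bar\Omega$.
This function vanishes on $C\cup\{0\}$, and $|f_i-f_j|\leq\|X_i-X_j\|_2$ by the triangle inequality.
As the weights are nonnegative, \eqref{eq:kappa} and~\eqref{eq:embed} yield
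\[
    \sum_{i\in F}d_if_i^2\leq\kappa\sum_{\{i,j\}\subset\bar\Omega}w_{ij}(f_i-f_j)^2\leq\kappa\tr(YS)\leq k\tr(YS).
\]

Under (b), we have
\[
    d_i\min_{j\in N_i}\|X_i-X_j\|_2^2\leq k\sum_{j\in N_i}w_{ij}\|X_i-X_j\|_2^2 .
\]
Each edge occurs for at most one $i\in F$, so~\eqref{eq:trace} follows from~\eqref{eq:embed}.
Similarly, if $y_C=0$, then $\|y\|_D^2\leq k\sum_{i\in F}\sum_{j\in N_i}w_{ij}(y_i-y_j)^2\leq k\|y\|_A^2$.
Thus $\kappa\leq k$.
\end{proof}

\begin{theorem}[Approximation bound]\label{thm:main}
Let $A\in\cM$, let $\Omega=C\cup F$ be any splitting, with $m=|C|$ and constant $\kappa$, and let $t\geq0$ be an integer.
There is a rooted aggregation $\cG$, whose roots are the C-points and at most $t$ F-points, such that
\[
    \beta(\cG)\leq\kappa\Bigl(2+\frac m{t+1}\Bigr).
\]
More generally, under \textup{(a)} or \textup{(b)}, this holds with $k$ in place of $\kappa$ and with $r(i)\in N_i$ for all nonroot points.
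Given $k$ and $t\leq n$, Algorithm~\ref{alg} with $\xi=1/n$ attains the latter bound up to a factor $1+1/n$ in polynomial time.
\end{theorem}
\begin{proof}
Run Algorithm~\ref{alg} with any $\xi>0$.
By Lemmas~\ref{lem:select} and~\ref{lem:dist}, $|U|\leq t$ and $B\preceq\lambda S$.
Decompose $x$ as in~\eqref{eq:split}.
For $i\in F\setminus U$ we have $y_{r(i)}=0$, and hence
\[
    \sqrt{d_i}\,(x_i-x_{r(i)})=\sqrt{d_i}\,y_i+v_i^Tx_C .
\]
The triangle and Cauchy--Schwarz inequalities give
\begin{align*}
    \Bigl(\sum_{i\in F\setminus U}d_i(x_i-x_{r(i)})^2\Bigr)^{1/2}
    &\leq\|y\|_D+(x_C^TBx_C)^{1/2}\\
    &\leq\sqrt k\,\|y\|_A+\sqrt\lambda\,\|x_C\|_S
    \leq\sqrt{k+\lambda}\,\|x\|_A .
\end{align*}
By~\eqref{eq:rooted}, $\beta(\cG)\leq k+\lambda=k\bigl(2+(1+\xi)m/(t+1)\bigr)$.
The choice $\xi=1/n$ proves the last claim.
There are finitely many rooted aggregations, so one of them occurs along a sequence $\xi\to0$, and it satisfies the bound with $\xi=0$.
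The first claim is case (a) with $k=\kappa$.
\end{proof}

Under (a), the aggregates need not be connected.
Under (b), with each $N_i$ consisting of neighbors of $i$, they are stars as in CF-UA.
To compare with~\eqref{eq:old}, suppose that every F-point $i$ strongly depends on a C-point $j$, that is, $w_{ij}\geq\theta\max_{l\in\Omega}w_{il}$, and that $s\geq2$.
Then $d_i-w_{i0}\leq w_{ij}(s-2+\theta)/\theta$, as in~\cite{FHHX}.
Condition (b) with $N_i=\{j,0\}$ gives $\kappa\leq(s-2+\theta)/\theta$.
The constant $\kappa$ can be far smaller; for example, $\kappa=1$ whenever no two F-points are adjacent.

\subsection{Guaranteed coarsening}
We now let the construction choose the roots as well.
Each point selects a neighbor, and the following lemma turns the selections into aggregates.

\begin{lemma}\label{lem:star}
Let $U\subset\Omega$, and let $\pi:\Omega\setminus U\to\bar\Omega$ satisfy $\pi(i)\neq i$ and
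\[
    \sum_{i\in\Omega\setminus U}d_i(x_i-x_{\pi(i)})^2\leq\lambda\|x\|_A^2\qquad\text{for all }x .
\]
Then a rooted aggregation with $n_c\leq(n+|U|)/2$ and $\beta\leq\lambda$ can be found in $O(n)$ operations.
Each pair $\{i,r(i)\}$ is of the form $\{j,\pi(j)\}$.
\end{lemma}
\begin{proof}
On each cycle of $\pi$, mark one point $c$ with smallest $d_c$, and let $c'$ be its predecessor on the cycle.
The depth of a vertex is the number of applications of $\pi$ needed to reach $0$, a point of $U$, or a marked point.
We define two aggregations.

In the first, the roots are the points of even depth, and $r=\pi$ on all other points.
In the second, the roots are the points of $U$ and the points of odd depth; we put $r=\pi$ on the points of positive even depth and $r(c)=c'$ for each marked point.
Here $c'$ has depth one and is a root, so its own term is unused, and
\[
    d_c(x_c-x_{c'})^2\leq d_{c'}(x_{c'}-x_{\pi(c')})^2 .
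\]
By~\eqref{eq:rooted}, both aggregations have $\beta\leq\lambda$.
Their numbers of roots add up to $n+|U|$, and we take the one with fewer roots.
\end{proof}

We apply Stage 2, now in dimension $m=n$, to the data
\begin{equation}\label{eq:cand2}
    H=A,\qquad \cI=\Omega,\qquad
    \cV_i=\bigl\{\sqrt{d_i}\,(e_i-e_j):\ j\in\bar\Omega,\ w_{ij}>0\bigr\}.
\end{equation}
Put $L_i=\sum_{j\in\bar\Omega}w_{ij}(e_i-e_j)(e_i-e_j)^T$.
A minimum is at most a weighted mean, and each edge has two ends. Hence
\begin{equation}\label{eq:Li}
    \min_{v\in\cV_i}v^TYv\leq\tr(YL_i),\qquad \sum_{i\in\Omega}L_i\preceq2A ,
\end{equation}
so~\eqref{eq:trace} holds with $k=2$.

\begin{theorem}[Guaranteed coarsening]\label{thm:universal}
For every $A\in\cM$ and $0<\eps<1/2$, there is a rooted aggregation with
\[
    n_c\leq(1/2+\eps)n,\qquad\beta\leq2+1/\eps,
\]
in which $w_{i,r(i)}>0$ for every nonroot point $i$.
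With the bound on $\beta$ multiplied by $1+1/n$, such an aggregation can be computed in polynomial time.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:select} to~\eqref{eq:cand2} with $k=2$ and $t=\lfloor2\eps n\rfloor$.
Then $|U|\leq2\eps n$ and $\lambda\leq2+(1+\xi)/\eps$.
The selected vectors define a map $\pi$ that satisfies the hypothesis of Lemma~\ref{lem:star}.
As before, take $\xi=1/n$ for the algorithm and let $\xi\to0$ for existence.
\end{proof}

For small $\eps$, the bound can be improved by a factor of four, which Section~\ref{sec:sharp} shows to be optimal.
The proof distinguishes two cases.
Either few points withdraw, or the withdrawn points provide a good splitting with well under $n/2$ C-points.

\begin{theorem}[Optimal leading term]\label{thm:leading}
For every $A\in\cM$ and $0<\eps<1/2$, there is a rooted aggregation with
\[
    n_c\leq(1/2+\eps)n,\qquad \beta\leq\frac1{4\eps}+\frac{14}{\sqrt\eps}.
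\]
\end{theorem}
\begin{proof}
Let $\lambda=1/(4\eps)+14/\sqrt\eps$.
If $\eps\geq1/256$, then $3/(4\eps)\leq12/\sqrt\eps$ and $2\leq2/\sqrt\eps$, so $2+1/\eps\leq\lambda$ and Theorem~\ref{thm:universal} applies.
Let $\eps<1/256$, and put $\delta=2/\sqrt\lambda$.
Then $\lambda>196$ and $\delta\leq4\sqrt\eps$, which gives
\begin{equation}\label{eq:delta}
    \delta<1/7,\qquad 1+14\delta\leq1+56\sqrt\eps=4\eps\lambda .
\end{equation}

Run Stage 2 on the data~\eqref{eq:cand2} with this $\lambda$, with $\rho=1-\delta$, and with $\zeta=0$.
In the final state, let $Y=M^{-1}$ and $\gamma=\tr(YB)\geq0$.
By Lemma~\ref{lem:star}, we are done if $|U|\leq2\eps n$; in particular, we may assume $U\neq\emptyset$.
Lemma~\ref{lem:final} and~\eqref{eq:Li} give
\[
    (1-\delta)|U|+\delta\gamma\leq2\tr(YA)=\tfrac12\delta^2(n+\gamma).
\]
It follows that $|U|\leq\delta n$ and $\gamma\leq\delta n$.
Define
\[
    J=\Bigl\{i\in\Omega\setminus U:\ \sum_{j\in U\cup\{0\}}w_{ij}\geq\delta d_i\Bigr\}.
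\]

\emph{Case 1: $|J|\leq3\delta n$.}
Let $L_U=\sum_{i\in U}L_i\preceq2A$ and $Z=\lambda Y-A^{-1}$.
We have $Z\succeq0$ because $M\preceq\lambda A$, and $\tr(ZA)=\gamma$ by~\eqref{eq:final}.
The first claim of Lemma~\ref{lem:final} and~\eqref{eq:Li} imply
\begin{equation}\label{eq:U}
    (1-\delta)\lambda|U|\leq\lambda\tr(YL_U)=\tr(A^{-1}L_U)+\tr(ZL_U)\leq\tr(A^{-1}L_U)+2\delta n .
\end{equation}
Let $A_1$ and $A_2$ be the sums of $w_{ij}(e_i-e_j)(e_i-e_j)^T$ over the edges with both ends in $U$ and with both ends in $\Omega\setminus U$, respectively.
Comparing coefficients edge by edge gives $L_U\preceq A+A_1-A_2$.
Since $0\preceq A_1\preceq A$, we have $\tr(A^{-1}A_1)\leq\operatorname{rank}A_1\leq|U|$.
For $i\in\Omega$ and $j\in\bar\Omega\setminus\{i\}$, the effective resistance
\begin{equation}\label{eq:res}
    R_{ij}=(e_i-e_j)^TA^{-1}(e_i-e_j)=\max_{x\neq0}\frac{(x_i-x_j)^2}{\|x\|_A^2}
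\end{equation}
is at least $1/d_i$, as the choice $x=e_i$ shows.
By the definition of $J$,
\[
    \tr(A^{-1}A_2)\geq\frac12\sum_{i\in\Omega\setminus U}\ \sum_{j\in\Omega\setminus U}\frac{w_{ij}}{d_i}
    \geq\frac{1-\delta}2\,(n-|U|-|J|)\geq\frac{1-5\delta}2\,n .
\]
Hence $\tr(A^{-1}L_U)\leq n+\delta n-(1-5\delta)n/2=(1+7\delta)n/2$.
From~\eqref{eq:U} and~\eqref{eq:delta} we conclude that
\[
    |U|\leq\frac n{2\lambda}\,\frac{1+11\delta}{1-\delta}\leq\frac n{2\lambda}\,(1+14\delta)\leq2\eps n .
\]

\emph{Case 2: $|J|>3\delta n$.}
Split $\Omega\setminus(U\cup J)$ into sets $V_1$ and $V_2$ so that the total weight between them is maximal, and label them so that $|V_1|\leq|V_2|$.
Moving a point of $V_2$ to $V_1$ cannot increase this weight, so $\sum_{j\in V_2}w_{ij}\leq d_i/2$ for $i\in V_2$.
Put $C=U\cup V_1$ and $F=J\cup V_2$.
Then
\[
    0<|C|\leq(n+|U|-|J|)/2\leq(1/2-\delta)n .
\]
If $y_C=0$, the definition of $J$ gives $\sum_{j\in J}d_jy_j^2\leq\|y\|_A^2/\delta$.
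Using $y_i^2\leq2(y_i-y_j)^2+2y_j^2$, we also obtain
\[
    \sum_{i\in V_2}d_iy_i^2\leq2\sum_{i\in V_2}\ \sum_{j\in\bar\Omega\setminus V_2}w_{ij}y_i^2
    \leq4\|y\|_A^2+4\sum_{j\in J}d_jy_j^2 .
\]
This splitting therefore has $\kappa\leq4+5/\delta$.
Theorem~\ref{thm:main} with $t=\lfloor\delta n\rfloor$ gives $n_c\leq n/2$ and
\[
    \beta\leq\Bigl(4+\frac5\delta\Bigr)\Bigl(1+\frac1{2\delta}\Bigr)
    =\frac{(5+4\delta)(1+2\delta)}{2\delta^2}\leq\frac4{\delta^2}=\lambda . \qedhere
\]
\end{proof}

If only the order $1/\eps$ is wanted, a faster construction is available.
It applies the heaviest-edge rule, used for bounded-degree graphs in~\cite{KM}, to a spectral sparsifier.
We need the theorem of Lee and Sun~\cite[Theorem~1.1]{LS} with accuracy $1/2$.
For a weighted graph with $N$ vertices and $N'$ edges, their randomized algorithm uses $N'\log^{O(1)}N$ operations.
With constant probability, it returns a reweighted subgraph with $O(N)$ edges whose Laplacian lies between $1/2$ and $3/2$ times the original one.

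\begin{proposition}\label{prop:fast}
For $A\in\cM$ and $0<\eps<1/2$, a randomized algorithm with $\operatorname{nnz}(A)\log^{O(1)}n$ operations finds, with constant probability, an aggregation with $n_c\leq(1/2+\eps)n$ and $\beta=O(1/\eps)$.
The implied constants are absolute.
\end{proposition}
\begin{proof}
Sparsify the graph on $\bar\Omega$.
This gives weights $\tilde w_{ij}$ on at most $c_0n$ edges, where $c_0$ is absolute, and a matrix $\tilde A$ with $A/2\preceq\tilde A\preceq3A/2$.
Let $U$ consist of the $\lfloor2\eps n\rfloor$ points of $\Omega$ with the most neighbors in the sparsifier.
Every other point $i$ has at most $c_0/\eps$ neighbors.
Let $\pi(i)$ be the end of its heaviest edge.
Then $d_i\leq2\tilde a_{ii}\leq(2c_0/\eps)\tilde w_{i,\pi(i)}$.
Each edge is selected at most twice, so Lemma~\ref{lem:star} applies with $\lambda=6c_0/\eps$.
\end{proof}

\subsection{Uniform two-grid convergence}
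Lemma~\ref{lem:tg}, applied to Theorems~\ref{thm:main}, \ref{thm:universal}, and~\ref{thm:leading}, gives the convergence result.

\begin{theorem}[Uniform two-grid convergence]\label{thm:conv}
Let $A$ be a symmetric positive definite M-matrix with nonnegative row sums, and let the smoother satisfy~\eqref{eq:smooth}.
\begin{enumerate}
    \item For every splitting with $m$ C-points and constant $\kappa$, and every integer $t\geq0$, there is an aggregation with
    \[
        n_c\leq m+t,\qquad \|\ETG\|_A^2\leq1-\frac{\alpha}{\kappa\,(2+m/(t+1))}.
    \]
    \item For every $0<\eps<1/2$, there is an aggregation with
    \[
        n_c\leq(1/2+\eps)n,\qquad
        \|\ETG\|_A^2\leq1-\alpha\max\Bigl\{\frac{\eps}{1+2\eps},\ \frac{4\eps}{1+56\sqrt\eps}\Bigr\}.
    \]
\end{enumerate}
\end{theorem}

For example, take $\eps=1/4$ and Jacobi smoothing with $\omega=1/2$.
Every $A\in\cM$, sparse or dense, then has an aggregation with $n_c\leq3n/4$ and $\|\ETG\|_A^2\leq11/12$.

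The row-sum condition can be dropped if the interpolation is weighted.
Let $A$ be any symmetric positive definite M-matrix, and let $W=\operatorname{diag}(A^{-1}\mathbf 1)$, which has positive diagonal.
Then $WAW\in\cM$, and $\kappa$, $\alpha$, and $\|\ETG\|_A$ are invariant under this change of variables.
Theorem~\ref{thm:conv} thus holds for $A$ with $WP$ in place of $P$.

\section{Sharpness of the bounds}\label{sec:sharp}
We examine three classes of examples.
The first concerns the CF-UA rule, and the other two give lower bounds for all aggregations, rooted or not.

\subsection{Setup}
If two points $i,j$ share an aggregate, then $\|x-Pv\|_D^2\geq(x_i-x_j)^2/(d_i^{-1}+d_j^{-1})$ for all $v$.
If $i\in G_0$, then $\|x-Pv\|_D^2\geq d_ix_i^2$.
By~\eqref{eq:res}, these two situations imply
\begin{equation}\label{eq:lower}
    \beta\geq\frac{R_{ij}}{d_i^{-1}+d_j^{-1}}\qquad\text{and}\qquad\beta\geq d_iR_{i0},
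\end{equation}
respectively.
When the graph on $\bar\Omega$ is a tree, $R_{ij}$ is the sum of the reciprocal weights along the path from $i$ to $j$.

\subsection{Stars: the CF-UA rule}
CF-UA uses the PMIS splitting~\cite{PMIS}.
PMIS gives each point a measure, namely the number of points that strongly depend on it plus a random number in $[0,1)$.
Points whose measure exceeds that of all strongly connected undecided points become C-points, and the points that strongly depend on them become F-points.
CF-UA attaches an F-point that strongly depends on a C-point to its most strongly connected C-point.

\begin{proposition}\label{prop:cfua}
Let $s\geq5$, $\eta>1$, and $0<\theta\leq1$.
There is a family of matrices in $\cM$ with these parameters for which the PMIS splitting has $\kappa\to1$, while the CF-UA aggregation has $\beta\to\eta(s-2+\theta)/\theta$.
\end{proposition}
\begin{proof}
Take $s-1$ stars, each with a center, three leaves, and edge weights $\Lambda>1/\theta$.
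Join one more point $z$ to the center $c$ of the first star with weight $\theta$, to one leaf of every other star with weight $1$, and to the ground with weight $(\eta-1)(s-2+\theta)$.
Then $d_z=\eta(s-2+\theta)$, the longest row has $s$ nonzeros, and the largest dominance ratio is $\eta$.

At least three points strongly depend on each center, at most two on each leaf, and none on $z$.
Hence the C-points are exactly the centers, and CF-UA attaches $z$ to $c$.
The graph is a tree, so $R_{zc}=1/\theta$.
By~\eqref{eq:lower}, $\liminf\beta\geq d_z/\theta$ as $\Lambda\to\infty$, and~\eqref{eq:old} is the matching upper bound.
Finally, $D_{FF}^{-1/2}A_{FF}D_{FF}^{-1/2}\to I$, so $\kappa\to1$.
\end{proof}

Thus~\eqref{eq:old} cannot be improved in terms of $s$, $\eta$, and $\theta$ without changing the aggregates.

\subsection{Trees: the number of aggregates}
\begin{proposition}\label{prop:tree}
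Let $\ell,t\geq0$ be integers, and let $\Lambda>0$.
There is a matrix in $\cM$ of order $n=(t+1)(2\ell+1)$ for which every aggregation with $n_c<(t+1)(\ell+1)$ satisfies
\[
    \beta\geq\Bigl(\frac1{\ell+1}+\frac1{\Lambda+1}\Bigr)^{-1}.
\]
If $\ell\geq1$, this matrix has a splitting with $m=(t+1)\ell$ and $\kappa=1$.
\end{proposition}
\begin{proof}
Take $t+1$ points, called hubs.
Join each hub with weight $1$ to the ground and to $\ell$ C-points of its own.
Join each C-point with weight $\Lambda$ to a pendant point of its own.
The hubs and the pendant points form $F$.
No two of them are adjacent, so $\kappa=1$.

The diagonal entry is $\ell+1$ at a hub and $\Lambda+1$ at a C-point.
There are $(t+1)(\ell+1)$ such points, so one of them lies in $G_0$ or two of them share an aggregate.
We apply~\eqref{eq:lower}.
A hub in $G_0$, or two hubs in one aggregate, give $\beta\geq\ell+1$.
A C-point in $G_0$, or two C-points in one aggregate, give $\beta\geq\Lambda+1$.
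A hub and a C-point have resistance at least $1$, which gives the stated bound.
\end{proof}

For $0\leq\eps<1/2$, let $\beta^*(\eps)$ be the supremum over $A\in\cM$ of the smallest $\beta$ among aggregations with $n_c\leq(1/2+\eps)n$.

\begin{corollary}\label{cor:star}
We have $\beta^*(0)=\infty$, and for $0<\eps<1/2$,
\[
    \frac1{4\eps}-\frac12\leq\beta^*(\eps)\leq\frac1{4\eps}+\frac{14}{\sqrt\eps}.
\]
\end{corollary}
\begin{proof}
The upper bound is Theorem~\ref{thm:leading}.
If $\eps(2\ell+1)<1/2$, then $(1/2+\eps)n<(t+1)(\ell+1)$ in Proposition~\ref{prop:tree}, and letting $\Lambda\to\infty$ gives $\beta^*(\eps)\geq\ell+1$.
For $\eps=0$, every $\ell$ is allowed.
For $\eps>0$, take the largest integer $\ell<1/(4\eps)-1/2$.
\end{proof}

By Lemma~\ref{lem:tg}, the best value of $1-\|\ETG\|_A^2$ that can be guaranteed with a fixed $\omega$-Jacobi smoother is therefore of exact order $\eps$.

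\subsection{Hypercubes: the additive constant and local estimates}
\begin{proposition}\label{prop:cube}
For every integer $\nu\geq1$, there is a matrix in $\cM$ with a splitting that has $m=2^\nu$, $|F|=\nu m/2$, and $\kappa=1$, such that every aggregation with $n_c+1<|F|$ satisfies $\beta\geq2-(n_c+1)/|F|$.
\end{proposition}
\begin{proof}
Let $C=\{0,1\}^\nu$, and let $F$ be the set of midpoints of the edges of this cube.
With weight $1$, join each midpoint to the two ends of its edge and join the origin to the ground.
Then $A_{FF}=D_{FF}=2I$, so $\kappa=1$.

Let $x^l$ be the $l$th coordinate function on $\Omega$.
It satisfies $x^l=P_*x^l_C$ and $\|x^l\|_A^2=E:=|F|/(2\nu)$.
The nonempty sets $G_j\cap F$, $0\leq j\leq n_c$, divide $F$ into at most $n_c+1$ classes.
Let $g^l$ vanish on $C$ and equal, on each class, $x^l$ minus its mean over that class.
Distinct midpoints have squared distance at least $1/2$.
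In a class of $N$ points, the sum of squared distances to the centroid is thus at least $N^{-1}\binom N2/2=(N-1)/4$.
Hence $\sum_l\|g^l\|_D^2\geq(|F|-n_c-1)/2$.
We can therefore fix $l$ such that $V=\|g^l\|_D^2=\|g^l\|_A^2$ satisfies $V/E\geq1-(n_c+1)/|F|>0$.

Put $\mu=E/V$ and $x=x^l+\mu g^l$.
By~\eqref{eq:split}, $\|x\|_A^2=E+\mu^2V=\mu(1+\mu)V$.
Every $Pv$ is constant on each class, so $\|x-Pv\|_D^2\geq(1+\mu)^2V$.
It follows that $\beta\geq1+1/\mu=1+V/E$.
\end{proof}

\begin{corollary}
Suppose that, for all $A\in\cM$, all splittings, and all $t$, some aggregation with $n_c\leq m+t$ satisfies $\beta\leq\kappa\,(c_1+c_2m/(t+1))$.
Then $c_1\geq2$ and $c_2\geq1$.
\end{corollary}
\begin{proof}
Proposition~\ref{prop:tree} with $\Lambda\to\infty$ gives $c_1+c_2\ell\geq\ell+1$ for all $\ell\geq1$, so $c_2\geq1$.
Proposition~\ref{prop:cube} with $t=\lfloor\sqrt\nu\rfloor m$ and $\nu\to\infty$ gives $c_1\geq2$.
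\end{proof}

The cube also shows why the local estimate of~\cite{FHHX} cannot prove Theorem~\ref{thm:universal}.
That estimate bounds $\beta$ by the largest ratio, over all aggregates $G$ and vectors $x$, of $\min_c\sum_{i\in G}d_i(x_i-c)^2$ to the energy of $x$ on the edges within $G\cup\{0\}$.
Consider the graph of the cube itself, with unit weights and with the origin joined to the ground.
If $|G|\geq2$, some coordinate function equals $0$ at $n_0\geq1$ points of $G$ and $1$ at the other $n_1\geq1$ points.
For this function the numerator is at least $\nu n_0n_1/(n_0+n_1)$, and the denominator is at most $\min\{n_0,n_1\}$.
The local bound is therefore at least $\nu/2=\frac12\log_2n$ for every partition into fewer than $n$ aggregates.

\section{Conclusions}\label{sec:concl}
For symmetric positive definite M-matrices with nonnegative row sums, every C/F splitting can be turned into an aggregation with at most $t$ additional roots and approximation constant at most $\kappa(2+m/(t+1))$.
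Both coefficients are optimal.
On the same class, uniform two-grid convergence of UA-AMG with Jacobi smoothing is possible for every fixed bound on $n_c/n$ above $1/2$ and impossible at $1/2$.
Near this threshold, the best approximation constant is asymptotic to $1/(4\eps)$.
Neither a bounded stencil nor a bounded diagonal dominance ratio is needed.
We have not addressed multilevel convergence, and we do not know whether the bound for a prescribed splitting can be attained in nearly linear time.

\end{document}
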